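\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Hypothesis}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\Lu}{L_{\mathrm u}}
\newcommand{\Xu}{X_{\mathrm u}}
\newcommand{\Ent}{\mathsf H}

\title{The Information Threshold for Desynchronisation\\ in Networks of Noisy Oscillator Populations}
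\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Event-triggered stimulation aims to suppress synchrony with little communication and little actuation. We determine how these resources trade off in a network of finitely many populations, each consisting of $N$ noisy phase oscillators with one natural frequency, under a common input. The coupling and the input are trigonometric polynomials of degree at most $M$, where $M\ge2$. The parameters are known, the network satisfies connectivity and controllability conditions, and incoherence is hyperbolic and unstable. Let $h_c$ be the sum of its unstable eigenvalues, and let the cost be the time average of synchronisation strength plus input power. We prove that the least cost is of order $1/N$ at every information rate above $h_c$, and of order $1/\log N$ at every rate below $h_c$. The second order is attained with no measurement at all. A periodic input of bounded amplitude, active during a fraction $O(1/\log N)$ of the time, achieves it from every initial state. Thus sensing is unnecessary for desynchronisation in time average with vanishing power, and sensing below the critical rate gains at most a constant factor. The construction uses the network's own coupling to move unknown perturbations into strongly damped harmonics.
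\end{abstract}

\section{Introduction}

A device that suppresses a pathological rhythm, such as a deep brain stimulator, has a limited budget for measuring, transmitting and stimulating. Yang, Zhang, Lamb, Voon, Sch\"oll and Lin \cite{source} ask how desynchronisation can be maintained under such limits. They propose order-parameter feedback with event-triggered updates and estimate the time between updates. They also point out that their analysis does not cover a common input acting on heterogeneous frequencies. Behind this work lies a question about all controllers at once. How much information does desynchronisation require, and what is lost when less is available?

Existing strategies are of two kinds. Mean-field feedback \cite{RP,PHT,Franci} and timed pulses \cite{Rosenblum,Guevara} measure the network, and can then act weakly. For interacting diffusions of gradient type, Kalise, Moschen and Pavliotis \cite{KMP} prove that feedback holds $N$ agents near an unstable steady state for exponentially long times, provided that they start nearby. In their simulations an optimised open-loop input loses the target after a time of order $\log N$. Resetting methods, such as the double pulse of Tass \cite{Tass}, need no knowledge of the state. However, a reset that contracts errors at a fixed exponential rate needs time of order $T$ to reach accuracy $e^{-T}$, and the instability undoes this in time of order $T$. Such a scheme stimulates during a fixed fraction of the time.

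The data-rate theorem \cite{NE,TM} suggests that this difference is unavoidable. A linear system cannot be stabilised with fewer nats per unit time than the sum $h_c$ of its unstable eigenvalues, and related bounds hold for confining nonlinear systems near hyperbolic sets \cite{Kawan}. In the standard reduced Kuramoto model, every open-loop input indeed has a cost bounded away from zero (Section~\ref{sec:examples}).

We show that noisy populations behave differently. For the networks in Hypothesis~\ref{hyp}, the least cost $J_N(h)$ achievable at information rate $h$ satisfies
\[
J_N(h)\asymp\frac1{\log N}\quad(0\le h<h_c),\qquad\qquad J_N(h)\asymp\frac1N\quad(h>h_c).
\]
The value $h_c$ and the order $1/N$ are what linear theory predicts. The main contribution concerns $h<h_c$. There the cost still tends to zero, even at $h=0$, and no controller improves on the order achieved by a periodic input. The coupling may be arbitrarily strong, and the populations have different frequencies.

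The key step is a burst of bounded amplitude and duration that removes \emph{exactly} the low harmonics of a perturbation in a prescribed direction, to first order and whatever its unknown size. Diffusion then destroys the perturbation faster than the instability can amplify it. Exchanging unstable for damped directions is the principle of vibrational control \cite{Meerkov} and of enhanced dissipation \cite{CKRZ}. Here transport alone cannot make the exchange exact (Remark~\ref{rem:sturm}), and we use the coupling to do so.

Section~\ref{sec:problem} sets out the model and the main theorem. Section~\ref{sec:bursts} constructs the bursts, and Section~\ref{sec:blind} assembles the periodic input. Sections~\ref{sec:below} and~\ref{sec:above} treat feedback below and above the critical rate. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{Problem formulation and preliminaries}\label{sec:problem}

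Let $\T=\R/2\pi\mathbb Z$ carry normalised Lebesgue measure, and write $\hat f(m)=\int e^{-\ii m\theta}f$. Fix $M\ge2$. Let $\cU$ be the space of real trigonometric polynomials of degree at most $M$ and mean zero, with $L^2$ norm $|\cdot|$. We study $n\ge1$ populations of $N$ oscillators each:
\begin{equation}\label{eq:model}
\dd\theta_{a,j}=\Big[\omega_a+\sum_{b=1}^n\frac{A_{ab}}N\sum_{k=1}^N\Gamma(\theta_{b,k}-\theta_{a,j})+u(t,\theta_{a,j})\Big]\dd t+\sqrt{2D}\,\dd W_{a,j}.
\end{equation}
Here $D>0$, $A$ is a real matrix, $\Gamma\in\cU\setminus\{0\}$, and the $W_{a,j}$ are independent Brownian motions. Every oscillator receives the same input $u(t,\cdot)\in\cU$. The initial phases are deterministic and arbitrary.

\begin{rem}
This is the averaged form of stimulation through one electrode. In a frame rotating at a fast carrier frequency $\omega_0$, a current $\operatorname{Re}\sum_{m=1}^MI_m(t)e^{\ii m\omega_0t}$ acting through a phase response curve $Z$ has averaged effect $\operatorname{Re}\sum_m\hat Z(m)\overline{I_m(t)}e^{\ii m\theta}$. This ranges over $\cU$ if $\hat Z(1),\dots,\hat Z(M)$ are nonzero. All our results concern the averaged model \eqref{eq:model}.
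\end{rem}

Put $\Omega=\operatorname{diag}(\omega_a)$ and $\one=(1,\dots,1)^\top$. The linearisation at incoherence acts on the $m$th harmonics by
\[
L_m=-Dm^2I-\ii m\Omega-\ii m\hat\Gamma(-m)A .
\]
Counting eigenvalues with multiplicity, we define
\[
h_c=2\sum_{m=1}^M\ \sum_{\lambda\in\operatorname{spec}L_m}\max(\operatorname{Re}\lambda,0).
\]

\begin{ass}\label{hyp}
\leavevmode
\begin{enumerate}
\item[(i)] The $\omega_a$ are distinct, and some power of the matrix $(|A_{ab}|)$, with positive exponent, has only positive entries.
\item[(ii)] The pair $(L_m,\one)$ is controllable over $\C$ for $1\le m\le M$.
\item[(iii)] No $L_m$ with $1\le m\le M$ has an eigenvalue on the imaginary axis, and $h_c>0$.
\end{enumerate}
\end{ass}

The matrix condition in (i) holds if the network of populations is strongly connected and some $A_{aa}$ is nonzero. For distinct frequencies, (ii) holds whenever the rows of $A$ are equal, since state feedback preserves controllability.

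\begin{defn}
The order parameters and the synchronisation strength are
\[
R_{a,m}=\frac1N\sum_{j=1}^Ne^{\ii m\theta_{a,j}},\qquad Q=\sum_{a=1}^n\sum_{m=1}^M|R_{a,m}|^2 .
\]
A \emph{controller} is a $\cU$-valued process $u$ with locally square-integrable paths, progressively measurable in a filtration for which $W$ is a Brownian motion. Its cost and its information rate are
\[
J(u)=\limsup_{t\to\infty}\frac1t\,\E\int_0^t(Q+|u|^2)\,\dd s,\qquad
\mathsf h(u)=\limsup_{t\to\infty}\frac1t\,\Ent\big(u|_{[0,t]}\big).
\]
Here $\Ent$ is Shannon entropy in nats, and is infinite for a random variable that is not discrete. We set $J_N(h)=\inf\{J(u):\mathsf h(u)\le h\}$.
\end{defn}

The sensor may therefore observe every phase. Only what reaches the actuator is counted, including the information carried by triggering times. A deterministic input has rate zero.

\begin{thm}\label{thm:main}
Assume Hypothesis~\ref{hyp}, and let $h\ge0$ with $h\ne h_c$. There are $c,C,N_0>0$, depending only on $h$ and $(A,\Gamma,\Omega,D,M)$, such that for all $N\ge N_0$ and all initial phases,
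\[
\frac c{\log N}\le J_N(h)\le\frac C{\log N}\quad\text{if }h<h_c,\qquad\quad
\frac cN\le J_N(h)\le\frac CN\quad\text{if }h>h_c .
\]
The first upper bound is attained by a deterministic periodic input that does not depend on the initial phases. Its amplitude is at most $C$, and it is nonzero during a fraction at most $C/\log N$ of the time.
\end{thm}

This combines Theorems~\ref{thm:blind}, \ref{thm:below} and~\ref{thm:above}. Hypothesis~\ref{hyp} is in force through Section~\ref{sec:above}, and constants never depend on $N$ or on the initial phases.

We first rewrite \eqref{eq:model}. Let $X$ be the Hilbert space of $n$-tuples of real distributions of mean zero with finite norm
\[
\|q\|^2=\sum_{m\ne0}m^{-4}|\hat q(m)|^2 .
\]
Put $\|q\|_+=\|\partial q\|$ and $\|q\|_-=\|\partial^{-1}q\|$, where $\partial=\partial_\theta$. Let $\cP$ be the set of $q\in X$ for which every $1+q_a$ is a probability measure. It is convex, compact, and bounded in $\|\cdot\|_+$. Define
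\[
F_a[q](\theta)=\sum_bA_{ab}\int\Gamma(\phi-\theta)\,q_b(\dd\phi),\qquad
\cL_0=D\partial^2-\Omega\partial,\qquad \cL=\cL_0-\partial F .
\]
Products of tuples are taken componentwise. For $v\in\cU^n$ we have
\begin{equation}\label{eq:product}
\|\partial(vq)\|_-\le C|v|\,\|q\|,\qquad \|\partial(vq)\|\le C|v|\,\|q\|_+,\qquad |F[q]|\le C\|q\| .
\end{equation}
Moreover, $F[q]$ depends only on the harmonics $|m|\le M$ of $q$.

Let $1+q^N_a$ be the empirical measure of population $a$. Then $|F[q^N]|^2\le CQ$, and It\^o's formula gives
\begin{equation}\label{eq:spde}
\dd q^N=\big[\cL q^N-\partial u\,\one-\partial\big((u+F[q^N])q^N\big)\big]\dd t+\dd\cM .
\end{equation}
Tested against a smooth tuple $\phi$, the martingale $\cM$ has quadratic variation rate
\begin{equation}\label{eq:qv}
\frac{2D}N\sum_a\int(\partial\phi_a)^2\,(1+q_a^N)(\dd\theta).
\end{equation}
In particular, its covariance rate in $X$ has trace at most $C/N$. The \emph{mean-field equation} is
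\begin{equation}\label{eq:pde}
\partial_tq=\cL q-\partial u\,\one-\partial\big((u+F[q])q\big).
\end{equation}
For a deterministic input on a finite interval, its solution map $\Phi$ preserves $\cP$ and is smooth near $\cP$. We write $\Phi'$ and $\Phi''$ for its derivatives. Both $\Phi$ and $\Phi'$ depend continuously on the input in $L^2$. We use standard parabolic regularity, and It\^o's formula in the variational setting \cite{LR}.

\begin{lem}\label{lem:basic}
There is $\Lambda\ge1$, depending only on the network, with the following property. For a deterministic input on $[0,t]$, put $\mathcal E=\exp\big(\Lambda\int_0^t(1+|u|^2)\big)$. Then
\[
\|\Phi'\|\le\mathcal E\ \text{ and }\ \|\Phi''\|\le\mathcal E\ \text{ on }\cP,\qquad
\big(\E\|q_t^N-\Phi(q_0^N)\|^4\big)^{1/4}\le\mathcal EN^{-1/2}.
\]
\end{lem}

\begin{proof}
For $q,\tilde q$ in a bounded subset of $X$, \eqref{eq:product} and Young's inequality give
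\begin{equation}\label{eq:energy}
2\big\langle e,\ \cL e-\partial\big((u+F[\tilde q])e+F[e]q\big)\big\rangle\le-D\|e\|_+^2+C(1+|u|^2)\|e\|^2 .
\end{equation}
The first variation solves the linear equation appearing on the left, with $\tilde q=q$. The second variation solves it with a source of $\|\cdot\|_-$ norm at most $C\|\xi\|\|\tilde\xi\|$, where $\xi,\tilde\xi$ are first variations. The difference $e=q^N-q$ solves it with $\tilde q=q^N$ and forcing $\dd\cM$, so that
\[
\tfrac{\dd}{\dd t}\E\|e\|^4\le C(1+|u|^2)\E\|e\|^4+CN^{-2}.
\]
Gronwall's inequality proves all three bounds.
\end{proof}

\section{Control bursts for desynchronisation}\label{sec:bursts}

A \emph{burst} is a bounded deterministic $\cU$-valued input on a finite interval. It acts on a state and a perturbation through its tangent map $(q,\xi)\mapsto(\Phi(q),\Phi'(q)\xi)$.

Give $\mathcal Z=(\cP\cap L^2)\times(X\cap L^2)$ the $L^2$ topology. A continuous map $\mathcal Z\to\mathcal Z$ is \emph{attainable} if on each compact set it is a uniform limit of tangent maps of bursts. Compositions of attainable maps are attainable. So are continuous maps that are limits of attainable maps, uniformly on compact sets.

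For a smooth orientation-preserving diffeomorphism $\varphi$ of $\T$, the \emph{kick} by $\varphi$ pushes forward every $1+q_a$ and every $\xi_a$. We also write
\[
F_a^\varphi[f](y)=\sum_bA_{ab}\int\Gamma\big(\varphi(y')-\varphi(y)\big)f_b(y')\,\dd y' .
\]

\begin{lem}\label{lem:kick}
Let $Y$ be a smooth vector field on $\T$, with flow $e^{tY}$.
\begin{enumerate}
\item[(a)] The time-$t$ tangent map of \eqref{eq:pde}, with $u$ replaced by $Y$, is attainable by bursts of duration $t$.
\item[(b)] Every kick is attainable by arbitrarily short bursts. The kicks by $e^{sY}$, $|s|\le1$, can be approximated uniformly in $s$ by bursts that depend continuously on $s$ in $L^2$, and have a common duration and amplitude bound.
\end{enumerate}
\end{lem}

\begin{proof}
We use the usual Lie extension argument \cite{AS}. Consider the fields $Y$ for which both $e^{tY}$ and $e^{-tY}$ are $C^\infty$ limits of flows of bounded $\cU$-valued inputs, uniformly on any given interval $0\le t\le t_0$. They form a closed set. By time rescaling and the product formulas for sums and commutators, this set is a Lie algebra containing $\cU$. Since
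\[
[e^{\ii l\theta}\partial,e^{\ii m\theta}\partial]=\ii(m-l)e^{\ii(l+m)\theta}\partial
\]
and $M\ge2$, it contains all trigonometric polynomials, hence all smooth fields.

Let an input have flow $\varphi_t$, and put $\alpha=1/\partial\varphi_t$. The pull-backs $f_a$ of the densities $1+q_a$ solve
\[
\partial_tf_a=\partial\big[D\alpha\,\partial(\alpha f_a)-\alpha(\omega_a+F_a^{\varphi_t}[f])f_a\big].
\]
The input enters only through its flow. By the $L^2$ energy estimate, the solution and its first variation depend continuously on $\varphi\in C([0,t];C^2)$, uniformly on compact sets of data. This proves (a).

For (b), choose inputs $u_\pm$ whose flows approximate $e^{\pm tY}$ on $[0,1]$. On $[0,\tau]$ apply $(|s|/\tau)u_\pm(|s|t/\tau)$, with the sign of $s$. The pulled-back equation has coefficients that are bounded and elliptic uniformly in $s$ and $\tau$. Its solution and first variation at time $\tau$ therefore tend to their initial values as $\tau\to0$. Finally, every orientation-preserving diffeomorphism is the end point of a smooth isotopy from the identity, and so is a $C^\infty$ limit of finite products of flows.
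\end{proof}

Fix a diffeomorphism $\varphi$, and put $\alpha=1/\partial\varphi$ and $\rho=\alpha\circ\varphi^{-1}$. Kick by $\varphi$, evolve with the field $Y=D\,\partial\rho/\rho$, and kick by $\varphi^{-1}$. Since $D\partial^2p-\partial(Yp)=D\partial(\rho\,\partial(p/\rho))$, the net effect on $f=1+q$ is the evolution
\begin{equation}\label{eq:frame}
\partial_tf_a=\cB f_a-\partial\big[\alpha(\omega_a+F_a^\varphi[f])f_a\big],\qquad \cB=D\,\partial\,\alpha^2\partial .
\end{equation}
Its tangent maps are thus attainable. The first variation solves
\begin{equation}\label{eq:frametangent}
\partial_t\xi_a=\cB\xi_a-\partial\big[\alpha(\omega_a+F_a^\varphi[f])\xi_a+\alpha F_a^\varphi[\xi]f_a\big].
\end{equation}

For an arc $I$ of length strictly between $0$ and $1$, let $\cA_I$ replace a function on $I$ by its mean over $I$ and leave it unchanged elsewhere. It acts on $\mathcal Z$ componentwise.

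\begin{lem}\label{lem:average}
The map $\cA_I$ is attainable by arbitrarily short bursts.
\end{lem}

\begin{proof}
For small $\tau$, choose $\varphi$ with $\alpha\ge1/\tau$ on $I$ and $\alpha\le1$ at distance at least $\tau$ from $I$. Run \eqref{eq:frame}--\eqref{eq:frametangent} for time $\tau$. Each component $v$ of $f$ or $\xi$ solves an equation $\partial_tv=\cB v-\partial(\alpha g)$. In the two cases,
\[
\|g\|_{L^2}\le C\|f\|_{L^2},\qquad \|g\|_{L^2}\le C(1+\|f\|_{L^2})\|\xi\|_{L^2},
\]
with $C$ independent of $\varphi$. The time derivatives of $\|v\|_{L^2}^2$ and of $\|v-e^{t\cB}v(0)\|_{L^2}^2$ are both at most $\|g\|_{L^2}^2/(2D)$. Hence $v(\tau)=e^{\tau\cB}v(0)+O(\sqrt\tau)$ in $L^2$, uniformly for bounded data.

It remains to show that the self-adjoint contractions $e^{\tau\cB}$ converge strongly to the orthogonal projection $\cA_I$. If $v$ is smooth and constant near $I$, then
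\[
\|e^{\tau\cB}v-v\|_{L^2}^2\le\tau D\|\alpha\,\partial v\|_{L^2}^2\to0 .
\]
Such functions are dense in the range of $\cA_I$. If $\cA_Iv=0$, then $v$ is supported in $I$ and has mean zero. Poincar\'e's inequality on $I$ and the spectral theorem give
\[
\|e^{\tau\cB}v\|_{L^2}^2=\langle v,e^{2\tau\cB}v\rangle_{L^2}
\le C\tau\|v\|_{L^2}\|\alpha\,\partial e^{2\tau\cB}v\|_{L^2}\le C\sqrt\tau\,\|v\|_{L^2}^2 .\qedhere
\]
\end{proof}

\begin{cor}[Mixing burst]\label{cor:mix}
For every $\varepsilon>0$ there is a burst of duration at most $2$ such that $\|\Phi(q)\|\le\varepsilon$ and $\|\Phi'(q)\|\le\varepsilon$ for all $q\in\cP$.
\end{cor}

\begin{proof}
By parabolic smoothing, one unit of time without input maps all pairs with $q\in\cP$ and $\|\xi\|\le1$ into a compact subset of $\mathcal Z$. As $I$ exhausts the circle, $\cA_I$ tends to zero uniformly on this subset. Apply Lemma~\ref{lem:average}.
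\end{proof}

A mixing burst only makes perturbations small, and its amplitude depends on $\varepsilon$. To obtain an exact cancellation we need to prescribe the \emph{shape} of what remains.

For nonzero $\xi,\eta\in X\cap L^2$, write $\xi\rightsquigarrow\eta$ if for every $\varepsilon>0$ there are a burst and a number $c>0$ such that
\[
\|\Phi(0)\|_{L^2}+\|c\,\Phi'(0)\xi-\eta\|_{L^2}<\varepsilon .
\]
This relation is closed in $\eta$. It is also transitive: choose the second burst first, and use the continuity of its tangent map.

\begin{lem}\label{lem:write}
For each nonzero $\xi\in X\cap L^2$ there is $z\in\R^n$ with no zero entry such that $\xi\rightsquigarrow z\cos k\theta$ for every integer $k>M$.
\end{lem}

\begin{proof}
Steps 1--3 prove the following statement for an arc $I$ of irrational length $\ell$:
\begin{equation}\label{eq:claim}
\text{if }z=A\int_I\xi\ne0,\text{ then }\xi\rightsquigarrow z\cos k\theta\text{ for every }k>M .
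\end{equation}

\emph{Step 1: clear an arc.} Averaging over $I$ and over its complement turns $\xi$ into $w\chi_0$, where
\[
\chi_0=1_I-\ell,\qquad w=\frac1{\ell(1-\ell)}\int_I\xi\in\R^n .
\]
Choose a short open arc $I_0$ around an end point of $I$, on which $\chi_0$ has mean zero. Averaging over $I_0$ gives $w\chi$ with $\chi=\chi_01_{\T\setminus I_0}$. These maps fix $q=0$, so $\xi\rightsquigarrow w\chi$.

Since $\ell$ is irrational, $\hat\chi_0(m)\ne0$ for all $m\ne0$. If $I_0$ is short enough, the trigonometric polynomial
\[
g(\theta)=\int\Gamma(y-\theta)\chi(y)\,\dd y
\]
is therefore nonzero. Choose an open arc $I_1\subset I_0$ on which $g$ has no zero, and a nondegenerate closed arc $I_2\subset I_1$.

\emph{Step 2: let the coupling write on that arc.} The harmonics are linearly independent on every arc. Hence there is a smooth real $\psi$, supported in the interior of $I_2$, with
\[
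-\partial\psi=\cos k\theta+\text{harmonics of order greater than }k .
\]
Take $y_0\in I_2$ and a constant $\nu$ of large modulus with the sign of $g$ on $I_1$. Near $I_2$, solve
\[
\partial\varphi=\frac{g(\varphi)}{\nu+\psi},\qquad\varphi(y_0)=y_0 .
\]
The solution is increasing and stays close to $y_0$. Extend it to a diffeomorphism that is the identity outside $I_1$. As $\varphi$ is the identity on the support of $\chi$, we have $F^\varphi[w\chi]=(Aw)\,g\circ\varphi$. Thus
\[
\alpha F^\varphi[w\chi]=(Aw)(\nu+\psi)\quad\text{on }I_2 .
\]

Solve \eqref{eq:frame}--\eqref{eq:frametangent} from $f=1$ and $\xi(0)=w\chi$. Regard \eqref{eq:frametangent} as a local equation with source $-\partial(\alpha F^\varphi[\xi]f)$. Its coefficients and source are smooth in space, with all spatial derivatives continuous in time. Its initial datum vanishes on $I_0$. Interior regularity gives $\xi(t)\to0$ in $C^2(I_2)$ as $t\to0$. The equation then shows that
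\[
\xi(t)/t\to-(Aw)\,\partial\psi\quad\text{uniformly on }I_2 .
\]
Now average over $\T\setminus I_2$. Each $\xi_a(t)$ has mean zero, and $\int_{I_2}\partial\psi=0$, so the constant left outside $I_2$ is $o(t)$. After averaging, the last limit therefore holds in $L^2(\T)$. Also $f(t)\to1$. Hence $w\chi\rightsquigarrow-z\,\partial\psi$.

\emph{Step 3: wait.} The function $\partial\psi$ has no harmonics of order at most $M$. Consequently
\[
e^{Dk^2t}\big(e^{t\cL}(-z\,\partial\psi)\big)_a-z_a\cos k(\theta-\omega_at)\to0\quad\text{in }L^2
\]
as $t\to\infty$. Choose times tending to infinity along which $e^{\ii k\omega_at}\to1$ for all $a$. This proves \eqref{eq:claim}.

\emph{Step 4: reach all populations.} Suppose that $Ae^{t\cL}\xi=0$ for all $t\ge0$. Then $e^{t\cL}\xi=e^{t\cL_0}\xi$, so $\sum_bA_{ab}\hat\xi_b(m)e^{-\ii m\omega_bt}=0$ for all $a,m,t$. The frequencies are distinct and $A$ has no zero column, which forces $\xi=0$. So, after a wait, \eqref{eq:claim} applies to some arc and gives a nonzero $z$.

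Start again from $z\cos k\theta$, wait a time $t$, and use an arc of irrational length with midpoint $x$. Up to a common nonzero factor, the new vector in \eqref{eq:claim} has entries
\[
\sum_bA_{ab}z_b\cos k(x-\omega_bt).
\]
This is a nonzero analytic function of $(x,t)$ whenever $A_{ab}z_b\ne0$ for some $b$. Choose $(x,t)$ outside the zero sets of these functions. The support of the new vector is then $\{a:A_{ab}z_b\ne0\text{ for some }b\}$. By Hypothesis~\ref{hyp}(i), finitely many repetitions give full support. The last application of \eqref{eq:claim} holds for all $k>M$ with the same vector.
\end{proof}

\begin{thm}[Erasing burst]\label{thm:erase}
Let $M_1\ge M$, and let $P$ be the projection of $X$ onto the harmonics $|m|\le M_1$. There are $\varrho,C>0$ with the following property. For every $q\in\cP$ with $\|q\|\le\varrho$, and every unit vector $v\in PX$, some burst of amplitude and duration at most $C$ satisfies
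\[
P\Phi(q)=0,\qquad P\Phi'(q)v=0 .
\]
\end{thm}

\begin{proof}
The unit sphere of $PX$ is compact. It therefore suffices to treat all pairs near $(0,v)$ for one fixed $v$. Take $z$ from Lemma~\ref{lem:write} applied to $v$. For a large integer $k>2M_1$, put $w=z\cos k\theta$ and $w_t=e^{t\cL}w$.

Evolve $(0,w)$ without input on $[0,1]$, with a kick by $e^{sY}$ at time $t$. At $s=0$ the final value of $(Pq,P\xi)$ is zero. Just after the kick, the $s$-derivatives at $s=0$ are $\tilde q=-\partial Y\,\one$ and $\tilde\xi=-\partial(Yw_t)$. Since $F[w_r]=0$, for $r>t$ they solve
\[
\partial_r\tilde q=\cL\tilde q,\qquad \partial_r\tilde\xi=\cL\tilde\xi-\partial(F[\tilde q]w_r).
\]
The last term contains only harmonics of order at least $k-M>M_1$. Hence the $s$-derivative of the final value of $(Pq,P\xi)$ is
\begin{equation}\label{eq:variation}
-\Big(e^{(1-t)\cL}P(\partial Y\,\one),\ e^{(1-t)\cL}P\,\partial(Yw_t)\Big).
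\end{equation}

These vectors span $PX\times PX$. To see this, let $1\le m\le M_1$.
\begin{itemize}
\item If $Y$ has only the harmonics $\pm m$, the second component of \eqref{eq:variation} vanishes. The first has only the harmonics $\pm m$, and its $m$th coefficient is an arbitrary complex multiple of $e^{(1-t)L_m}\one$. As $t$ varies these span $\C^n$. For $m\le M$ this is Hypothesis~\ref{hyp}(ii), and for $m>M$ it follows from the distinct frequencies.
\item If $Y$ has only the harmonics $\pm(k+m)$, the first component vanishes. The second has only the harmonics $\pm m$, and its $m$th coefficient is an arbitrary complex multiple of $e^{(1-t)L_m}e^{\ii k\Omega t}z$. For $t=\sigma/k$ this tends to $e^{L_m}e^{\ii\Omega\sigma}z$ as $k\to\infty$. Since $z$ has no zero entry, $n$ of these limits form a basis of $\C^n$. We fix $k$ so large that the basis property holds for every $m\le M_1$.
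\end{itemize}

Choose a basis from the vectors \eqref{eq:variation}, and insert all the corresponding kicks, with strengths $s=(s_1,s_2,\dots)$. The final value of $(Pq,P\xi)$ is a smooth function of $s$ that vanishes at $0$ and has invertible derivative there. By Brouwer degree, there is a small closed ball of parameters on which every sufficiently close continuous function also has a zero.

By Lemma~\ref{lem:kick}(b), we can replace the kicks by a continuous, uniformly bounded family of bursts and stay sufficiently close. By continuity, this remains so when $(0,w)$ is replaced by any pair in a neighbourhood $\mathcal N$ of it in $\cP\times X$. For each such pair, some member of the family makes both projections zero.

Finally, $v\rightsquigarrow w$ gives a fixed burst $\Phi_1$ and $c>0$ with $(\Phi_1(0),c\,\Phi_1'(0)v)\in\mathcal N$. The same holds for all pairs near $(0,v)$. Follow $\Phi_1$ by the appropriate member of the family. The factor $c$ is immaterial, because the tangent map is linear in the perturbation.
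\end{proof}

\begin{rem}\label{rem:sturm}
Theorem~\ref{thm:erase} is false for an uncoupled population. There the perturbation $\cos\theta$ evolves by a scalar parabolic equation, so it remains nonzero with at most two sign changes \cite{Angenent}. A function of mean zero with this property has a nonzero first harmonic. The source term in Step~2 removes the obstruction. In effect, the coupling measures the perturbation in place of a sensor.
\end{rem}

\section{Desynchronisation without measurements}\label{sec:blind}

\begin{thm}\label{thm:blind}
There are $C,T_0>0$ such that for each $T\ge T_0$ there is a deterministic periodic input $u$ with the following properties.
\begin{enumerate}
\item[(a)] It consists of bursts of amplitude and duration at most $C$, with on average at most $C/T$ bursts per unit time.
\item[(b)] For all $N\ge e^{CT}$ and all initial phases, $J(u)\le C/T$.
\end{enumerate}
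In particular, $J_N(0)=O(1/\log N)$.
\end{thm}

\begin{proof}
Let $P_0$ project onto the harmonics $|m|\le M$, and let $e_1,\dots,e_d$ be an orthonormal basis of $P_0X$, so that $d=2Mn$. With $\Lambda$ from Lemma~\ref{lem:basic}, fix
\[
\beta=\frac{d\Lambda+1}D,\qquad\kappa=(d+\beta)\Lambda,\qquad\gamma=2\kappa+2 .
\]
Then choose $M_1\ge M$ with $DM_1^2\ge\gamma+\Lambda$, and take $P$ and $\varrho$ from Theorem~\ref{thm:erase}. The exponents have been fixed before the bursts. The energy of a single burst therefore affects only the prefactors $C$ below, which do not depend on $T$. Put $r=e^{-(\kappa+1)T}$.

\emph{Blocks.} For a unit vector $v\in PX$, apply the erasing burst for $(0,v)$ and then wait until time $T$. Call the solution map $\Psi_v$. By Lemma~\ref{lem:basic}, its first two derivatives are at most $Ce^{\Lambda T}$ on $\cP$. We claim that
\begin{equation}\label{eq:block}
\|\Psi_v(0)\|+\|\Psi_v'(0)v\|+\|(1-P)\Psi_v'(0)\|\le Ce^{-\gamma T}.
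\end{equation}
After the burst, the orbit of $0$ has $Pq=0$ and hence $F[q]=0$. It evolves by $\cL_0$, keeps $Pq=0$, and satisfies $\|q(t)\|_+\le Ce^{-DM_1^2t}$. The variation in the direction $v$ also evolves by $\cL_0$ and decays at this rate. An arbitrary variation with unit initial norm satisfies
\[
\partial_t(1-P)\xi=\cL_0(1-P)\xi-(1-P)\partial(F[\xi]q).
\]
By \eqref{eq:product}, the source has norm at most $Ce^{(\Lambda-DM_1^2)t}$. Duhamel's formula proves \eqref{eq:block}.

\emph{Cycles.} A cycle is a wait of length $\beta T$ followed by $d$ blocks $\Psi_{v_1},\dots,\Psi_{v_d}$. Write $B_j=\Psi_{v_j}'(0)$. Choose $v_j$ recursively so that $Px_j$ is a multiple of $v_j$, where $x_j=B_{j-1}\cdots B_1e_j$. We have
\[
\|x_j\|\le Ce^{(j-1)\Lambda T},\qquad\|(1-P)x_j\|\le Ce^{((j-2)\Lambda-\gamma)T},
\]
the second quantity being zero for $j=1$. By \eqref{eq:block}, $\|B_jx_j\|\le Ce^{((j-1)\Lambda-\gamma)T}$. Therefore
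\[
\|B_d\cdots B_1P_0\|\le Ce^{(d\Lambda-\gamma)T}.
\]
The semigroup $e^{t\cL}$ commutes with $P_0$. It has norm at most $e^{\Lambda t}$, and at most $e^{-Dt}$ on $(1-P_0)X$. It follows that
\begin{equation}\label{eq:contract}
\|B_d\cdots B_1e^{\beta T\cL}\|\le Ce^{(\kappa-\gamma)T}+Ce^{(d\Lambda-D\beta)T}\le Ce^{-T}.
\end{equation}

Let $\Psi$ be the solution map of the cycle. Its first two derivatives are at most $Ce^{\kappa T}$. By \eqref{eq:block}, the orbit of $0$ has norm at most $Ce^{(\kappa-\gamma)T}=Ce^{-T}r$ at the end of every block. By the chain rule, $\Psi'(0)$ therefore differs from the operator in \eqref{eq:contract} by at most $Ce^{(2\kappa-\gamma)T}=Ce^{-2T}$. Taylor's formula on the convex set $\cP$ yields
\begin{equation}\label{eq:cycle}
\|\Psi(q)\|\le Ce^{-T}r\qquad\text{for }q\in\cP,\ \|q\|\le r .
\end{equation}
The orbit of such a $q$ stays within $Ce^{-T}$ of $0$ during the initial wait. During each block it stays within $Ce^{-T}$ of the orbit that starts that block at $0$. Hence
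\begin{equation}\label{eq:quiet}
\|P_0q(t)\|\le Ce^{-T}\qquad\text{at all times of the cycle outside its $d$ bursts.}
\end{equation}

\emph{Resets.} Take the mixing burst with $\varepsilon=\min(\varrho,1/e)$. It is a contraction of $\cP$, and its fixed point $q_*$ has $\|q_*\|\le\varrho$. Applying it $\lceil\gamma T\rceil$ times brings every state within $Ce^{-\gamma T}$ of $q_*$. Next apply a burst with $P\Phi(q_*)=0$, given by Theorem~\ref{thm:erase}, and wait until time $T$ has passed since its start. Every state of $\cP$ ends with norm at most
\begin{equation}\label{eq:reset}
Ce^{(\Lambda-\gamma)T}\le Ce^{-T}r .
\end{equation}

\emph{The finite network.} One period of $u$ is a reset followed by $\lceil T\rceil$ cycles. It has length at least $T^2$ and contains $O(T)$ bursts. This proves (a).

Call a reset or a cycle a stage. A stage has duration and energy $O(T)$, so $\mathcal E\le e^{\kappa_1T}$ in Lemma~\ref{lem:basic} for some constant $\kappa_1$. Suppose that $N\ge e^{2(\kappa_1+\kappa+2)T}$. Compare $q^N$ with the mean-field solution started from its value at the beginning of the stage. At each time of the stage their conditional root-mean-square distance is at most $e^{-T}r$.

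By \eqref{eq:reset} and Chebyshev's inequality, a reset ends in the ball $\|q\|\le r$ with probability at least $1-Ce^{-2T}$. By \eqref{eq:cycle}, so does a cycle that starts in this ball. Each cycle therefore starts in the ball with probability at least $1-CTe^{-2T}$. Since $Q\le C\|P_0q^N\|^2\le C$, \eqref{eq:quiet} gives $\E Q\le CTe^{-2T}$ outside the resets and bursts. The expected cost of a period is at most $CT+CT^3e^{-2T}\le CT$. This proves (b).
\end{proof}

\section{Desynchronisation below the critical rate}\label{sec:below}

Noise drives a system away from a hyperbolic equilibrium in logarithmic time \cite{Kifer}. We need the exact exponential rate of escape, uniformly over small inputs and over the dimension of the system. Escape rates also underlie the data-rate bounds of \cite{Kawan}.

Let $\Pi$ be the spectral projection of $\cL$ onto its finite-dimensional unstable space $\Xu$. Put $\Lu=\cL|_{\Xu}$, so that $\operatorname{tr}\Lu=h_c$. We identify $\Xu$ with a Euclidean space.

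\begin{lem}\label{lem:escape}
For every $h'\in(0,h_c)$ there are $\delta,p,C>0$ with the following property. For every $k\ge1$ there is $C_k$ such that, for all $N$, $T\ge1$, initial phases and deterministic inputs,
\[
\Prob\Big(\int_0^T(Q+|u|^2)\,\dd t\le\delta\Big)\le CN^pe^{-h'T}+C_kTN^{-k}.
\]
\end{lem}

\begin{proof}
Steps 1--3 show that, for a sufficiently small $\varepsilon>0$,
\begin{equation}\label{eq:stay}
\int_0^T|u|^2\le\varepsilon^2\quad\Longrightarrow\quad\Prob\Big(\sup_{t\le T}\|q_t^N\|\le\varepsilon\Big)\le CN^pe^{-h'T}.
\end{equation}
We may assume that $\|q_0^N\|\le\varepsilon$.

\emph{Step 1: a reference orbit.} The stable space has an equivalent Hilbert norm $\|\cdot\|_*$ with $\langle y,\cL y\rangle_*\le-c\|y\|_+^2$. Indeed, take a Lyapunov norm on the harmonics $|m|\le M$ and the original norm on the others.

Consider $\partial_tq=\cL q+g$ on $[0,T]$, with $(1-\Pi)q(0)$ prescribed and $\Pi q(T)=0$. Solving the stable part forwards and the unstable part backwards gives
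\[
\|q(t)\|^2\le C\|(1-\Pi)q(0)\|^2+C\int_0^Te^{-c|t-s|}\|g(s)\|_-^2\,\dd s .
\]
By \eqref{eq:product} and the contraction principle, for small $\varepsilon$ equation \eqref{eq:pde} has a deterministic solution $\bar q$ with
\[
(1-\Pi)\bar q(0)=(1-\Pi)q_0^N,\qquad\Pi\bar q(T)=0,\qquad\sup_{t\le T}\|\bar q(t)\|\le C\varepsilon .
\]
It satisfies $\int_0^T\|\bar q\|_+^2<\infty$, and it need not lie in $\cP$.

Put $e=q^N-\bar q$, $x=\Pi e$ and $y=(1-\Pi)e$. We stop all processes when $\|q^N\|$ first exceeds $\varepsilon$. Until then,
\begin{equation}\label{eq:error}
\dd e=(\cL e+g)\,\dd t+\dd\cM,\qquad\|g\|_-\le C(|u|+\varepsilon)\|e\| .
\end{equation}

\emph{Step 2: an indefinite quadratic form.} By \eqref{eq:qv}, the covariance rate of $\Pi\cM$ is $N^{-1}(S+O(\varepsilon))$ for a fixed positive definite matrix $S$. Let $H$ be the inverse of $\int_0^\infty e^{-t\Lu}Se^{-t\Lu^\top}\dd t$. The Lyapunov equation gives
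\[
H\Lu+\Lu^\top H=HSH,\qquad\operatorname{tr}(HS)=2h_c .
\]
Fix $\vartheta\in(h'/h_c,1)$ and $\vartheta'\in(1,1/\vartheta)$. For a small $\eta>0$ and a large constant $C_1$, define
\[
G=N\Big[\frac\vartheta2x^\top Hx-\eta\|y\|_*^2-\zeta(t)\|e\|^2\Big],\qquad
\zeta(t)=\frac{C_1}\varepsilon\int_t^T|u|^2\le C_1\varepsilon .
\]
Let $\mathsf b$ be the drift of $G$ and $\mathsf v$ its quadratic variation rate.

Through the first two terms of $G$, the error $g$ in \eqref{eq:error} changes $\mathsf b$ by at most
\[
CN(|u|+\varepsilon)\|e\|\,\|e\|_+\le CN\big(\varepsilon\|e\|_+^2+\varepsilon^{-1}|u|^2\|e\|^2\big).
\]
By \eqref{eq:energy}, the third term contributes at least
\[
C_1N\varepsilon^{-1}|u|^2\|e\|^2-C\zeta\big(N(1+|u|^2)\|e\|^2+1\big).
\]
Fix $C_1$ large. For small $\varepsilon$ the terms containing $|u|^2$ then have a nonnegative sum, and It\^o's formula gives
\begin{align*}
\mathsf b&\ge\vartheta h_c-C(\eta+\varepsilon)+N\Big[\frac\vartheta2x^\top HSHx+c\eta\|y\|_+^2-C\varepsilon\|e\|_+^2\Big],\\
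\sqrt{\mathsf v}&\le\sqrt N\Big[\vartheta\,(x^\top HSHx)^{1/2}+C\eta\|y\|+C\varepsilon\|e\|\Big].
\end{align*}
Recall that $\vartheta'\vartheta<1$, $\vartheta h_c>h'$ and $\|e\|_+^2\le C(|x|^2+\|y\|_+^2)$. Choose first $\eta$ and then $\varepsilon$ small. Young's inequality gives $c_1,c_2>0$ with
\begin{equation}\label{eq:drift}
\mathsf b-\tfrac12\vartheta'\mathsf v\ge h'+c_1N\|e\|^2\ge h'+c_2|G| .
\end{equation}
Also $G(0)\ge0$ for small $\varepsilon$, because $y(0)=0$.

\emph{Step 3: a supermartingale.} Choose $p$ with $1+1/p\le\vartheta'$ and $c_2p\ge h'$. Define
\[
\phi(s)=e^{-s}\quad(s\le p),\qquad\phi(s)=e^{-p}(p/s)^p\quad(s\ge p).
\]
This function is positive, decreasing, $C^1$ and piecewise $C^2$, with $0\le\phi''\le\vartheta'|\phi'|$. By \eqref{eq:drift}, the drift of $\phi(G)$ is at most
\[
-|\phi'(G)|\,(h'+c_2|G|)\le-h'\phi(G).
\]
The stopped process $e^{h't}\phi(G(t))$ is thus a nonnegative supermartingale with initial value at most $1$. On the event in \eqref{eq:stay} we have $G(T)\le CN$, so $\phi(G(T))\ge cN^{-p}$. This proves \eqref{eq:stay}.

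\emph{Step 4: small cost implies a small state.} Put $Z_t=\int_0^te^{(t-s)\cL_0}\dd\cM_s$. The drift in \eqref{eq:spde} equals $\cL_0q^N-\partial\big((u+F[q^N])(1+q^N)\big)$, and the second term has norm at most $C(|u|+\sqrt Q)$. If the cost on $[0,T]$ is at most $\delta$, then
\[
\|q_t^N\|\le Ce^{-Dt}+C\sqrt\delta+\|Z_t\|,\qquad t\le T .
\]
It\^o's formula for $\|Z\|^{2k}$, and the Burkholder--Davis--Gundy inequality on unit intervals, give
\[
\Prob\Big(\sup_{t\le T}\|Z_t\|>\varepsilon/2\Big)\le C_kTN^{-k}.
\]
Choose $t_0$ and $\delta\le\varepsilon^2$ with $Ce^{-Dt_0}+C\sqrt\delta\le\varepsilon/2$. Apply \eqref{eq:stay} on $[t_0,T]$, conditionally on the state at $t_0$. For $T\le t_0$ the lemma holds after enlarging $C$.
\end{proof}

\begin{thm}\label{thm:below}
For $0\le h<h_c$ there is $c>0$ such that $J_N(h)\ge c/\log N$ for all large $N$.
\end{thm}

\begin{proof}
Choose $h<h_1<h_2<h'<h_c$, and take $\delta$ and $p$ from Lemma~\ref{lem:escape}. Put $T=(p+1)\log N/(h'-h_2)$. For a sufficiently large fixed $k$,
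\begin{equation}\label{eq:union}
e^{h_2T}\big(CN^pe^{-h'T}+C_kTN^{-k}\big)\le C/N .
\end{equation}

Let $\mathsf h(u)\le h$. Divide time into windows of length $T$. Let $U_l$ be the input on the $l$th window, and $c_l$ the integral of $Q+|u|^2$ over it. For all large $L$, the chain rule for entropy gives
\[
\sum_{l=1}^L\Ent(U_l\mid U_1,\dots,U_{l-1})\le h_1LT .
\]
Let $\mathcal S_l$ be the set of values of $U_l$ whose conditional probability, given the earlier inputs, is at least $e^{-h_2T}$. This set has at most $e^{h_2T}$ elements and is determined at the start of the window. By Markov's inequality,
\[
\Prob(U_l\notin\mathcal S_l)\le\frac{\Ent(U_l\mid U_1,\dots,U_{l-1})}{h_2T}.
\]

Condition on the entire past at the start of the window. For each $v\in\mathcal S_l$, solve \eqref{eq:model} on the window with the deterministic input $v$ and the same Brownian increments. On the event $U_l=v$ this is the actual trajectory. Lemma~\ref{lem:escape}, a union bound and \eqref{eq:union} give $\Prob(U_l\in\mathcal S_l,\ c_l\le\delta)\le C/N$. Hence
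\[
\frac1L\sum_{l=1}^L\Prob(c_l>\delta)\ge1-\frac{h_1}{h_2}-\frac CN .
\]
It follows that $J(u)\ge(1-h_1/h_2-C/N)\,\delta/T$.
\end{proof}

\begin{rem}[Number of events]
Apply the same argument to the single input $v=0$. For a controller of any information rate it gives $\Prob(U_l=0)\le\E c_l/\delta+C/N$. If $J(u)\le\delta/(4T)$ and $N$ is large, then on average at least half of the windows contain stimulation. An intervention of bounded duration meets at most two windows. A controller with cost $o(1/\log N)$ therefore needs at least $c/\log N$ such interventions per unit time. Up to a constant, this is as many as the periodic input of Theorem~\ref{thm:blind} uses.
\end{rem}

\section{Desynchronisation above the critical rate}\label{sec:above}

Above $h_c$ we use quantised feedback, as in the linear theory \cite{NE,TM}. The mixing burst makes the result global in the state and valid for all time.

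\begin{thm}\label{thm:above}
Every controller satisfies $J(u)\ge c/N$. For $h>h_c$ and all large $N$, there is a sampled feedback law with $\mathsf h(u)\le h$ and $J(u)\le C/N$ from all initial phases.
\end{thm}

\begin{proof}
The process $R_{1,1}$ has drift of modulus at most $C(|u|+\sqrt Q)$. The increment of its martingale part over a unit interval has second absolute moment $2D/N$. Therefore
\[
\frac{2D}N\le C\,\E\Big[Q(t)+Q(t+1)+\int_t^{t+1}(Q+|u|^2)\,\dd s\Big].
\]
Averaging in $t$ proves the lower bound.

\emph{The feedback law.} By Hypothesis~\ref{hyp}(ii), there is a linear map $x\mapsto u^x$ from $\Xu$ to bursts on $[0,1]$ with
\[
\int_0^1e^{-s\Lu}\Pi(\partial u^x\,\one)\,\dd s=x .
\]
Fix a large sampling time $\tau\ge2$ and a small $\delta>0$. Write $q_l=q^N_{l\tau}$, and let $z_l$ be a nearest point of the integer lattice to $\sqrt N\,\Pi q_l$. On $[l\tau,(l+1)\tau]$ act as follows.
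\begin{itemize}
\item If $\|q_l\|\le\delta$, apply $u^x$ with $x=z_l/\sqrt N$, and then wait.
\item Otherwise wait, and end the interval with the mixing burst for $\varepsilon=\delta/2$.
\end{itemize}

\emph{The cost.} Let $\Phi$ be the mean-field solution map for this input. In the first case, the linearised equation leaves an unstable part of size at most $C_\tau N^{-1/2}$. Its stable part has size at most $C_0e^{-c\tau}(\|q_l\|+N^{-1/2})$, where $C_0$ denotes constants independent of $\tau$ and $\delta$. The nonlinear terms add at most $C_\tau(\|q_l\|+N^{-1/2})^2$. For large $\tau$, and then small $\delta$, we obtain
\[
\|\Phi(q_l)\|\le\tfrac12\|q_l\|+CN^{-1/2}.
\]
In the second case this follows from Corollary~\ref{cor:mix}. Lemma~\ref{lem:basic} now gives
\[
(\E\|q_{l+1}\|^4)^{1/4}\le\tfrac12(\E\|q_l\|^4)^{1/4}+CN^{-1/2}.
\]
In both cases the input and the mean-field solution are bounded by $C(\|q_l\|+N^{-1/2})$ throughout the interval. Hence
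\begin{equation}\label{eq:moments}
\E\|q^N_t\|^4+\E|u(t)|^4\le CN^{-2}\qquad\text{for all large }t,
\end{equation}
and $J(u)\le C/N$.

\emph{The information rate.} Measuring $s$ from $l\tau$, equation \eqref{eq:spde} gives
\begin{align*}
e^{-\tau\Lu}\Pi q_{l+1}={}&\Big[\Pi q_l-\int_0^\tau e^{-s\Lu}\Pi(\partial u\,\one)\,\dd s\Big]\\
&-\int_0^\tau e^{-s\Lu}\Pi\,\partial\big((u+F[q^N])q^N\big)\dd s+\int_0^\tau e^{-s\Lu}\Pi\,\dd\cM .
\end{align*}
Let $l$ be large. In the first case the bracket is the rounding error, which is at most $C_0N^{-1/2}$. In the second case it is bounded, and that case has probability $O(N^{-2})$ by \eqref{eq:moments}. The next term has expected norm $O(1/N)$. The stochastic integral has second moment at most $C_0/N$, since $e^{-s\Lu}$ decays exponentially. Thus, for $N\ge N_0(\tau,\delta)$,
\[
\E|e^{-\tau\Lu}z_{l+1}|\le C_0 .
\]
Since $\|e^{-\tau\Lu}\|\le C_0$, comparison with an integral bounds the lattice sum $\sum_z\exp(-|e^{-\tau\Lu}z|)$ by $C_0\det e^{\tau\Lu}=C_0e^{h_c\tau}$. Gibbs' inequality gives
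\[
\Ent(z_{l+1})\le\E|e^{-\tau\Lu}z_{l+1}|+\log\sum_z\exp(-|e^{-\tau\Lu}z|)\le h_c\tau+C_0 .
\]
The input on an interval is determined by $z_l$ and one further bit, and each $z_l$ takes finitely many values. So $\mathsf h(u)\le h_c+(C_0+\log2)/\tau$, which is at most $h$ if $\tau$ was chosen large enough.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Noisy Kuramoto oscillators}

Take $n=1$, $A=K$, $\Gamma=\sin$ and $M=2$. Hypothesis~\ref{hyp} holds for every $K$ above the critical coupling $K_c=2D$, and
\[
h_c=K-K_c .
\]
The critical information rate is the excess coupling. The lower bounds use $Q$ only to control $F$ and $R_{1,1}$. In this example Theorem~\ref{thm:main} therefore also holds with $Q=|R_{1,1}|^2$, the synchronisation strength of \cite{source}.

For two populations with frequencies $\pm\Delta$ and $A_{ab}=K/2$, the eigenvalues of $L_1$ are
\[
-D+K/4\pm\sqrt{K^2/16-\Delta^2}.
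\]
If $4D<K<4\Delta$, Hypothesis~\ref{hyp} holds and $h_c=K-4D$.

\subsection{Comparison with the Ott--Antonsen equation}

Consider instead noiseless oscillators with Lorentzian frequencies of half-width $\Delta$, under an input with one harmonic of complex amplitude $v(t)$. The reduction of \cite{OA} gives
\[
\dot z=-\Delta z+\tfrac12\big[(Kz+v)-(K\bar z+\bar v)z^2\big],\qquad|z|\le1 .
\]
The divergence of this field is $K-2\Delta-2K|z|^2-2\operatorname{Re}(\bar vz)$. For an open-loop input the flow maps the disc injectively into itself. If $z(0)$ is uniform on the disc, Jensen's inequality shows that the mean logarithm of the Jacobian is nonpositive. For $K>2\Delta$ and all $t>0$, it follows that
\[
\frac1t\,\E\int_0^t(|z|^2+|v|^2)\,\dd s\ge\frac{K-2\Delta}{2K+1}.
\]
In this reduced model, vanishing cost does require measurement. It has no strongly damped harmonics into which uncertainty could be moved.

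\section{Conclusion}\label{sec:conclusion}

Under Hypothesis~\ref{hyp}, the value of information for desynchronisation changes abruptly at $h_c$. Above this rate, feedback reduces the sum of synchrony and power to order $1/N$. Below it, the best order is $1/\log N$, and a sparse periodic input attains this order without observing the network.

The periodic input establishes a fundamental limit and is not a ready protocol. It is calibrated to known parameters, its constants come from compactness and may be very large, and it allows synchrony during bursts and resets. The proof also uses finitely many frequencies, positive noise and at least two input harmonics. Continuous frequency distributions, a purely sinusoidal phase response, and the critical case $h=h_c$ remain open.

\end{document}
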